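# Feed-Forward Inhibition Can Accelerate BCM Projection Pursuit: Learning Times, Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Intrator and Cooper (1992) proposed that a network of BCM neurons with feed-forward inhibition performs projection pursuit, and may find structure that a one-at-a-time search misses. The network has the same stable responses as uncoupled neurons, so any advantage must lie in its kinetics. We prove such an advantage for sphered inputs in which a non-Gaussian component of fixed dimension is hidden in $n$-dimensional Gaussian noise. An isolated Hebbian neuron needs at least order $n^2/\log n$ patterns to find this component. A network of $n$ linear BCM neurons with sufficiently strong inhibition needs only $n^{3/2}$, times an arbitrarily slowly growing factor. This exponent is conjectured to be the best possible for efficient algorithms. We assume adaptive biases, exact thresholds, a start at a random minimum of the risk for pure noise, and a condition on the third moments of the input. The condition holds for independent sources with a unique most skewed source, and for affinely independent patterns with a unique rarest pattern. In these environments every neuron reaches the global minimum of the risk. The time at which selectivity appears is determined asymptotically, including its constant.

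*Keywords:* synaptic plasticity, projection pursuit, inhibition, sample complexity.

# 1 Introduction

The theory of Bienenstock, Cooper and Munro (1982; BCM) describes how a cortical neuron becomes selective. Intrator and Cooper (1992) showed that a variant of its learning rule descends a projection index. They coupled many such neurons by feed-forward inhibition and offered the network as a feature extractor for very high dimensional data.

Their analysis locates the fixed points. It leaves open how much experience is needed in high dimension, and whether the network can do anything that its neurons cannot do separately. Fixed points cannot settle the second question, since inhibition amounts to an invertible linear change of the weights. Castellani et al. (1999) likewise found that lateral connections preserve the stable responses, while changing the probabilities of reaching them.

In this paper we show that inhibition changes the exponent of the learning time. We use the original network equations for linear neurons with a bias, with one pattern per step and a constant learning rate. The inputs are sphered, and are Gaussian outside a hidden subspace of fixed dimension. Their third moments satisfy an escape condition, and the neurons start at independent random minima of the risk for pure noise.

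Under these assumptions, $N\le n$ suitably inhibited neurons, with $N$ at least a small power of $n$, find a hidden feature after about $n^2/\sqrt N$ patterns. Polynomially many isolated neurons all fail up to time of order $n^2/\log n$. The feature that the network finds is deterministic, and in two standard environments it is the optimal one.

Section 2 recalls the network. Section 3 describes the statistical problem and earlier work. Section 4 states the results, and Section 5 proves the main theorem. Section 6 applies it to specific environments. The appendices contain a martingale estimate and the bound for isolated neurons.

# 2 Review of the BCM Network

## 2.1 Single Neuron

A linear neuron with bias $b$ and weights $w\in\mathbb R^n$ has state $u=(b,w)$ and activity $c=b+w\cdot x$. Its threshold is $\Theta=E[c^2]$, and its modification function is $\phi=c(c-\Theta)$. The risk and its gradient are

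$$R(u)=-\tfrac13E[c^3]+\tfrac14\Theta^2,\qquad -\nabla R(u)=E[\phi\,(1,x)]. \tag{1}$$

As in Intrator and Cooper (1992), the bias is learned as a synapse with constant input, and $\Theta$ is the exact expectation at the current weights.

## 2.2 Feed-Forward Inhibition

Let $N$ neurons have synaptic vectors $m_k\in\mathbb R^{n+1}$, and let $0<\eta\le1$. The inhibited activity of neuron $k$ is $u_k\cdot(1,x)$, where

$$u_k=(b_k,w_k)=m_k-\eta\sum_{j\ne k}m_j .$$

Both $\Theta_k$ and $\phi_k$ are computed from this activity. The network descends $\sum_kR(u_k)$. At each step it receives a fresh pattern $x$ and makes the change

$$\Delta m_k=\mu_0\Big(\phi_k-\eta\sum_{j\neq k}\phi_j\Big)(1,x). \tag{2}$$

This is the one-pattern form of the gradient rule in Section 4.3 of Intrator and Cooper (1992).

Write $\langle f\rangle=N^{-1}\sum_kf_k$ and $\|f\|=\langle|f|^2\rangle^{1/2}$. The inhibition matrix has eigenvalue $1+\eta-\eta N$ on constant vectors and $1+\eta$ on their orthogonal complement. It acts twice in the evolution of $u$, so

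$$\Delta u_k=a_k\,(1,x),\qquad a_k=\mu\phi_k+\nu\langle\phi\rangle, \tag{3}$$

where

$$\mu=\mu_0(1+\eta)^2,\qquad \nu=\Gamma\mu,\qquad \Gamma=\Big(\frac{\eta N}{1+\eta}-1\Big)^2-1 .$$

We call $\Gamma$ the *gain*. It is positive when $\eta(N-2)>2$.

# 3 Finding a Hidden Projection

## 3.1 The Environment

Patterns are independent. In an unknown orthonormal basis, $x=(s,g)$, where $g$ is standard Gaussian in $\mathbb R^{n-r}$ and is independent of $s\in\mathbb R^r$. We assume

$$Es=0,\qquad E[ss^T]=I,\qquad Ee^{c|s|^2}<\infty\ \text{ for some }c>0.$$

The dimension $r$ and the law of $s$ are fixed as $n\to\infty$. Let $\Pi$ be the projection onto the hidden subspace $\mathbb R^r$. The covariance of $x$ is the identity, so principal components do not reveal this subspace.

Define

$$T(w,w')=E[(w\cdot x)(w'\cdot x)x],\qquad T(w)=T(w,w),\qquad \tau=E[|s|^2s].$$

The vector $T(w,w')$ lies in the hidden subspace and depends only on $\Pi w$ and $\Pi w'$. For a unit vector $w$, the number $w\cdot T(w)$ is the skewness of $w\cdot x$. The vector $\tau$ is the skewness vector of Móri et al. (1993).

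Put $d=b-1$ and $e=\Theta-2b=|w|^2-1+d^2$. Expanding (1) gives

$$R=-\tfrac13+V-\tfrac13\,w\cdot T(w),\qquad V=\tfrac14e^2+d^2+\tfrac23d^3,\qquad \nabla V=(\Theta d,\ e w). \tag{4}$$

The function $V$ is nonnegative and vanishes exactly when $b=1$ and $|w|=1$. This is clear for $d\ge-1$, and for $b<0$ we have $V=\frac13-\frac13b^3-b|w|^2+\frac14\Theta^2>0$. The sphere $\{b=1,|w|=1\}$ is therefore the set of global minima of the risk for pure Gaussian noise. We shall also use the identity

$$\phi=\big((w\cdot x)^2-|w|^2\big)-e\,(w\cdot x)-\Theta d. \tag{5}$$

## 3.2 Earlier Work

The connection between BCM learning and third moment tensors was developed by Lawlor and Zucker (2014). For objectives whose signal begins at third order, online gradient descent with small steps needs about $n^2$ samples (Ben Arous et al., 2021; see also Barzilai and Shamir, 2026). Brito (2026) obtained the same exponent for a Hebbian neuron by a scaling argument and simulations.

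For $r=1$ and smooth non-Gaussian laws, the best known efficient methods for a skewed direction use about $n^{3/2}$ samples. Low-degree calculations support the conjecture that this exponent cannot be improved (Dudeja and Hsu, 2024). We use the conjecture only as a benchmark.

The device that attains this exponent is known. It appears as a partial trace (Hopkins et al., 2016), as a homotopy (Anandkumar et al., 2017), and as an average of gradients over replicas (Biroli et al., 2020). Damian et al. (2023) analyzed online descent on an explicitly smoothed loss, and Ricci et al. (2025) carried that method over to independent component analysis. Wei et al. (2026) obtained a similar effect by averaging Langevin iterates on a stored sample.

The idea that averaging helps is due to these authors. We show that the equations (2) perform the averaging themselves. Here there is no resampling, normalization, smoothing schedule or stored data. The neurons that supply the average are also learning, and the proof must control their joint evolution from the random start to the final state.

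# 4 Learning Times

## 4.1 Single Neuron

We first give a baseline. Call a neuron an *isolated Hebbian neuron* if

$$w(t+1)=A_tw(t)+B_tx_{t+1}\neq0,$$

possibly followed by a rescaling. The scalars $A_t,B_t$ may depend arbitrarily on the past and on the neuron's own response $w(t)\cdot x_{t+1}$. This includes the BCM neuron, with any nonlinearity, threshold rule or schedule of learning rates.

**Proposition 4.1** *In the environment of Section 3.1, let an isolated Hebbian neuron start in a uniformly random direction. For every $D$ there are $c,C>0$, independent of the rule, such that for large $n$, with probability at least $1-n^{-D}$,*

$$\frac{|\Pi w(t)|^2}{|w(t)|^2}\le \frac{C\log n}{n}\qquad\text{for all }t\le \frac{c\,n^2}{\log n}.$$

The proof is in Appendix B. By a union bound, the conclusion holds simultaneously for polynomially many such neurons.

## 4.2 Network with Feed-Forward Inhibition

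The behavior of the network is governed by an equation in the hidden subspace:

$$\frac{dY}{d\theta}=\tau+T(Y),\qquad Y(0)=0. \tag{6}$$

**Escape condition.** The solution of (6) blows up at a finite time $\theta_*$, and $Y/|Y|$ tends to a unit vector $v$ that is a nondegenerate local maximum of the skewness, with positive value $\kappa$. That is, for some $\gamma\in(0,\kappa]$,

$$T(v)=\kappa v,\qquad 2\,\zeta\cdot T(v,\zeta)\le(\kappa-\gamma)|\zeta|^2\quad\text{for all }\zeta\perp v. \tag{7}$$

For $r=1$ this says only that $Es^3\ne0$. Other cases are verified in Section 6. The selective state associated with $v$ is

$$u_*=\Big(1,\ \tfrac12\big(\kappa+\sqrt{\kappa^2+4}\big)\,v\Big).$$

Let $G=\min(\Gamma,\sqrt n)$. We choose $N$, $\eta$ and $\mu_0$ so that, for some fixed $D$,

$$G\ge n^{1/D},\qquad G^2\le N\le n^D,\qquad \nu=\lambda\,G\,n^{-3/2}, \tag{8}$$

where $\lambda=\lambda_n\ge1/n$ tends to zero, as slowly as we please.

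**Theorem 4.1** *Consider the network (2) in the environment of Section 3.1. Assume the escape condition and (8). Let $b_k(0)=1$, and let the $w_k(0)$ be independent and uniform on the unit sphere. Put*

$$t_*=\frac{\theta_*\sqrt n}{\nu}=\frac{\theta_*\,n^2}{\lambda G}.$$

*For every $\delta\in(0,1)$ and $D'$ there is a constant $C$ such that the following hold with probability tending to one.*

*(a) For $t\le(1-\delta)t_*$, every neuron has $|\Pi w_k|\le Cn^{-1/2}\log n$.*

*(b) For $(1+\delta)t_*\le t\le n^{D'}$, the direction of $\langle w\rangle$ is within $\delta$ of $v$, and every neuron has $w_k\cdot v\ge\kappa-\delta$ and $|w_k|\le C$.*

*(c) For $(1+\delta)t_*+C/\mu\le t\le n^{D'}$, every neuron has $|u_k-u_*|\le\delta$.*

*If $\Gamma=O(\sqrt n)$, the additional time $C/\mu$ in (c) is $O(t_*)$.*

**Corollary 4.1** *Keep the environment and initial state of Theorem 4.1. Take $N=n$, $\nu=\lambda/n$, and any $\eta\in[2n^{-3/4},1]$. The summed activity of the network then extracts the projection $v$ after $(1+o(1))\theta_*n^{3/2}/\lambda$ patterns. If $\eta=2n^{-3/4}$, every neuron is within $\delta$ of $u_*$ after $O(n^{3/2}/\lambda)$ patterns.*

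*Proof* For large $n$ the gain increases with $\eta$ on this interval and is asymptotic to $4\sqrt n$ at its left end. Hence $G=\sqrt n$. ♢

## 4.3 The Role of Inhibition

Let $M=\langle ww^T\rangle$. Averaging (5) gives

$$\langle\phi\rangle=(x^TMx-\operatorname{tr}M)-\langle ew\rangle\cdot x-\langle\Theta d\rangle. \tag{9}$$

The sliding threshold and the adaptive bias keep the last two terms small. For $N\le n$ random weight vectors, the first term fluctuates by only $N^{-1/2}$. Its correlation with $x$ is $\langle T(w)\rangle\approx\tau/n$, which is as large as for one neuron. The pooled signal can therefore be amplified by $\sqrt N$ without adding more noise than a single neuron produces. By (3), inhibition supplies this amplification.

# 5 Analysis of the Network in High Dimension

Constants $c,C$ do not depend on $n$, and $o(1)$ terms are uniform in $t$ and $k$. We write $E_t$ for expectation given the past, and call $E_t\Delta Z$ the drift of $Z$.

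A quantity generated in one step has *size* $\sigma$ if its conditional $L^p$ norm is at most $C_p\sigma$ for every finite $p$. Sizes multiply under products, by Hölder's inequality. The variables $w\cdot x$, $|x|^2$ and $x^TMx-\operatorname{tr}M$ have sizes $|w|$, $n$ and $\|M\|_F$. For the last assertion, split $M$ into hidden, Gaussian and mixed blocks, diagonalize the Gaussian block, and recall that $r$ is fixed.

We write $Z\prec S$ if, for every fixed $\iota>0$, the bound $|Z|\le n^\iota S$ fails with probability smaller than any power of $1/n$. By Lemma A.1, the martingale part of a sum of increments of sizes $\sigma_t$ is $\prec(\sum\sigma_t^2)^{1/2}$. This holds simultaneously over all neurons, coordinates and time intervals used below, and also with deterministic discount factors.

## 5.1 The Search Phase

Put

$$q_k=\Pi w_k,\qquad y=\langle q\rangle,\qquad \zeta_k=q_k-y,\qquad \Xi_k=u_k-\langle u\rangle .$$

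With probability tending to one, the initial state satisfies

$$\|M\|_F\le \frac2G,\quad |\langle w\rangle|=o(1),\quad |y|=o(n^{-1/2}),\quad n\langle\zeta\zeta^T\rangle\to I,\quad \max_k|q_k|\le C\sqrt{\frac{\log n}{n}}. \tag{10}$$

For the first bound, note that $\|M\|_F^2=N^{-2}\sum_{j,k}(w_j\cdot w_k)^2$. The terms with $j<k$ are pairwise independent, with mean $1/n$ and variance $O(n^{-2})$. Chebyshev's inequality gives $\|M\|_F^2\le1/N+2/n\le3/G^2$. The next three bounds follow from second moments, and the last from the Gaussian tail of a coordinate on the sphere.

For a hidden vector $Y$, let $Y_1=Y\cdot v$ and $\beta=(Y-Y_1v)/Y_1$. Along the homogeneous equation $\dot Y=T(Y)$,

$$\dot Y_1=\kappa_\beta Y_1^2,\qquad \dot\beta=Y_1\big(2T(v,\beta)-\kappa\beta+O(|\beta|^2)\big),\qquad \kappa_\beta=\kappa+v\cdot T(\beta).$$

By (7), we can fix $\alpha\in(0,\frac12]$ such that, whenever $Y_1>0$ and $|\beta|\le2\alpha$,

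$$\kappa_\beta\ge\kappa/2,\qquad \frac{d}{d\theta}|\beta|^2\le-\gamma Y_1|\beta|^2. \tag{11}$$

Let $\mathcal C$ be the cone $\{Y_1>0,\ |\beta|\le\alpha\}$.

We shall choose a large constant $B\ge\sqrt r$, and then a small constant $h_*$. Let $h_j=2^jB/\sqrt n$, and let $J$ be the last index with $h_J\le h_*$. Divide time into epochs $0,\dots,J$, where epoch $j$ ends when $y_1$ first reaches $h_j$. Let $h=h(t)$ be the level of the current epoch, and define

$$\varepsilon=\sqrt\lambda+n^{-1/8},\qquad \omega=\varepsilon n^{-1/2}+h^{3/2},\qquad \rho=G^{-1/2}+h^{3/4}.$$

These quantities do not decrease with time. Consider the following conditions.

- **(H0)** $|y|\le2h$. Epoch $0$ lasts at most $\theta_*\sqrt n/\nu$ steps, and epoch $j\ge1$ at most $3/(\kappa\nu h_j)$ steps.
- **(H1)** $\langle V\rangle^{1/2}\le\omega$.
- **(H2)** $\|w-w(0)\|\le\rho$.
- **(H3)** $\|q\|\le3h$ and $\max_k|q_k|\le h\log n$.
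- **(H4)** $\max_k|u_k-u_k(0)|\le1/10$.

**Proposition 5.1** *Under the assumptions of Theorem 4.1, $B$ and $h_*$ can be chosen so that the following hold with probability tending to one. Conditions (H0)–(H4) hold up to the end $t_1$ of epoch $J$. Epoch $0$ lasts more than $(1-\delta)t_*$ steps, and $t_1\le(1+\delta/2)t_*$. At time $t_1$,*

$$y\in\mathcal C,\qquad y_1\ge h_*/2,\qquad |\langle u\rangle-(1,0)|\le\tfrac15,\qquad \max_k|\Xi_k-(0,w_k(0))|=o(1). \tag{12}$$

*Proof* Stop the process at $t_1$ or at the first failure of a condition. We show that no condition can fail at the stopping time. In this proof, constants $C$ may depend on $B$ but not on $h_*$.

By (H0), sums over the steps preceding time $t$ satisfy

$$\sum\nu\le C\sqrt n,\qquad \sum\nu h\le C\log n,\qquad \sum\nu h^p\le Ch(t)^{p-1}\quad(p\ge3/2). \tag{13}$$

By (H4), both $V_k$ and $|\nabla V_k|^2$ are comparable to $e_k^2+d_k^2$, and $|\nabla V_k|^2\ge V_k$.

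*Step 1: the pooled noise is small.* The number $\|M\|_F^{1/2}$ is the Schatten 4-norm of the matrix with rows $w_k/\sqrt N$. This norm is at most the Frobenius norm. The triangle inequality, (10) and (H2) therefore give

$$\|M\|_F^{1/2}\le3\rho,\qquad |\langle ew\rangle|\le\|e\|\,\|M\|_F^{1/2}\le C\omega\rho. \tag{14}$$

Since $\omega\le\rho^2$, equation (9) shows that $\langle\phi\rangle$ has size $\rho^2$. Each $\phi_k$ has size $1$, and $\mu\le\nu/G$. Hence $a_k$ has size $\sigma=\nu\rho^2$. From $n\nu=\lambda G/\sqrt n\le\lambda$ and (13),

$$n\sigma\le\lambda\rho^2,\qquad n\sigma^2\le C\lambda\nu\Big(\frac1{G\sqrt n}+h^3\Big),\qquad \sum\sigma^2\le\frac{C\lambda}{n}\Big(\frac1G+h^2\Big). \tag{15}$$

In particular, one step changes $u_k$ by $o(1)$ and $y$ by $o(h)$.

*Step 2: the neurons stay near the sphere.* In one step,

$$\Delta d_k=a_k,\qquad \Delta e_k=2a_k(w_k\cdot x+d_k)+a_k^2(|x|^2+1).$$

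Both increments have size $\sigma$. Substituting in (4), we find that $\Delta V_k$ equals $a_k\nabla V_k\cdot(1,x)$ plus a remainder of size $\sigma^2(1+n|e_k|)$. Average over $k$ and use (1) and (3):

$$E_t\Delta\langle V\rangle=-\mu\|\nabla V\|^2-\nu|\langle\nabla V\rangle|^2+\mu\langle e\,q\cdot T(q)\rangle+\nu\langle eq\rangle\cdot\langle T(q)\rangle+O\big(\sigma^2(1+n\|e\|)\big).$$

The second term is nonpositive. By (H3) and $G\ge n^{1/D}$, the third and fourth are at most $C\nu h^3\|e\|$.

Let $W=(\langle V\rangle+n^{-2})^{1/2}$. By concavity, $\Delta W\le\Delta\langle V\rangle/(2W)$. The right side has size $\sigma$, and its conditional mean is at most

$$-\tfrac{\mu}{2}\big(W-n^{-1}\big)+C(\nu h^3+n\sigma^2).$$

Iterate this inequality with discount factor $1-\mu/2$. The discounts sum to at most $\min(2/\mu,\,C\sqrt n/\nu)\le CG/\nu$. By (13) and (15), the drift contributes at most $C(\lambda n^{-1/2}+h^2)$ to $W-n^{-1}$. The martingale contribution is

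$$\prec(\nu/G+\nu h^2)^{1/2}\le n^{-3/4}+n^{-1/4}h^{3/2}.$$

If $h_*$ is small, it follows that $W\le\omega/2$. Thus (H1) does not fail.

Apply the same calculation to $W_k=(V_k+n^{-2})^{1/2}$. The common term no longer has a sign, but $|\langle\nabla V\rangle|\le C\omega$. The conditional mean is now at most $-\frac\mu2(W_k-n^{-1})+C\nu\omega$, and so $W_k\le CG\omega$. Also $W_k\le C$ by (H4). Since $\min(G^{-1},h^{3/2})\le G^{-1/3}h$, we obtain

$$\sum\mu\max_k|\nabla V_k|\le C\sum\nu\min(G^{-1},\omega)\le C(\varepsilon+G^{-1/3}\log n)=o(1). \tag{16}$$

*Step 3: the weights move little.* Let $U=\|w-w(0)\|^2$. The drift of $w_k$ is

$$\mu\big(T(q_k)-e_kw_k\big)+\nu\langle T(q)-ew\rangle .$$

By (H1), (H3) and (14), its root mean square over $k$ is at most $C\nu(h^2+\omega\rho)$. Therefore

$$E_t\Delta U\le C\nu\rho(h^2+\omega\rho)+Cn\sigma^2.$$

The increment $\Delta U$ has size $\sigma\rho$, so the martingale part of $U$ is $\prec\rho^2n^{-1/2}$. Summing with (13) and (15) gives $U\le C\rho^2(h^{1/4}+\varepsilon)\le\rho^2/2$. Thus (H2) does not fail.

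*Step 4: differences between neurons are preserved.* The common term cancels in

$$\Delta\Xi_k=\mu(\phi_k-\langle\phi\rangle)(1,x).$$

Each coordinate has size $\mu$, and $\sum\mu^2\le C/(Gn)$. The martingale part is therefore $\prec G^{-1/2}$ in norm, and $\prec(Gn)^{-1/2}$ in the hidden subspace. The drift has norm at most $C\mu(\max_j|\nabla V_j|+h^2\log^2n)$. By (13) and (16),

$$\max_k|\Xi_k-\Xi_k(0)|=o(1). \tag{17}$$

Hence $|u_k-u_k(0)|\le o(1)+C\omega+\rho<1/10$, and (H4) does not fail.

The drift of $\zeta_k$ is $\mu(T(q_k)-e_kq_k)$ minus its average over $k$. Its maximum is at most $C\mu(h^2\log^2n+h\log n\max_j|e_j|)$. Its root mean square is at most $C\mu(h^2\log^2n+\omega h\log n)$. Summation, using (16) for the first bound, gives

$$\max_k|\zeta_k-\zeta_k(0)|=o(h\log n),\qquad \|\zeta-\zeta(0)\|=o(h).$$

By (10), it follows that $\max_k|q_k|=o(h\log n)$ and

$$\langle\zeta\zeta^T\rangle=I/n+o(h^2). \tag{18}$$

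Also $\|q\|^2=|y|^2+\|\zeta\|^2\le(5+o(1))h^2$. Thus (H3) does not fail.

*Step 5: the mean escapes.* We have $\langle T(q)\rangle=T(y)+\langle T(\zeta)\rangle$, and (18) gives $\langle T(\zeta)\rangle=\tau/n+o(h^2)$. Moreover $|\langle eq\rangle|\le C\omega h$ and $\mu=o(\nu)$. Hence

$$E_t\Delta y=\nu\big(T(y)+\tau/n+\mathrm{err}\big),\qquad |\mathrm{err}|\le\big(o(1)+Ch^{1/2}\big)h^2. \tag{19}$$

By (15), the martingale part of $y$ is $\prec h/\sqrt G$.

In epoch $0$, put $Y=\sqrt n\,y$ and $\theta=\nu t/\sqrt n$. Then (19) is an Euler scheme for (6) with total error $o(1)$. For large $B$, the escape condition implies that the exact solution first reaches $Y_1=B$ at a time $\theta_B<\theta_*$. It crosses that level transversally, in the interior of $\mathcal C$, and satisfies $|Y|<3B/2$ until then. Also $\theta_B\to\theta_*$ as $B\to\infty$. By Gronwall's inequality, epoch $0$ ends at $\theta=\theta_B+o(1)$ with $y\in\mathcal C$, and (H0) does not fail during it.

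In epoch $j\ge1$, put $Y=y/h_j$ and let $\theta$ advance by $\nu h_j$ per step. The epoch starts in $\mathcal C$ with $Y_1=\frac12+o(1)$. Now (19) is an Euler scheme for $\dot Y=T(Y)$, with drift error at most $|\tau|/B^2+Ch_*^{1/2}+o(1)$ and martingale error $o(1)$.

By (11), every exact solution starting in the compact set $\mathcal C\cap\{Y_1=\frac12\}$ crosses $Y_1=1$ transversally within time $2/\kappa$. It does so in the interior of $\mathcal C$, with $|Y|<3/2$ until then. By compactness and Gronwall's inequality, there is a tolerance depending only on $T$ such that any scheme with smaller errors crosses within time less than $3/\kappa$, inside $\mathcal C$, with $|Y|<2$. Choose $B$, and then $h_*$, to meet this tolerance. By induction on $j$, (H0) never fails.

The later epochs together last at most $3\sqrt n/(\kappa B\nu)$ steps. For large $B$ this gives both time bounds. Finally, (12) follows from (H4), (10) and (17). ♢

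## 5.2 Alignment of the Neurons

After $t_1$ there are two time scales. The mean relaxes in $O(1/\nu)$ steps, and the differences between neurons decay in $O(1/\mu)$ steps.

Write $\langle u\rangle=(1+\bar d,\bar w)$, $P=|\bar w-y|^2$ and $F=(\bar d,y,P)$. For a parameter $\chi\in[0,1]$, which will measure the spread of the population, set

$$\bar e=|y|^2+P+\chi^2-1+\bar d^{\,2},\qquad \bar\Theta=\bar e+2+2\bar d .$$

Consider the system

$$\dot{\bar d}=-\bar\Theta\bar d,\qquad \dot y=T(y)-\bar e\,y,\qquad \dot P=-2\bar eP. \tag{20}$$

It has the fixed point $F_*(\chi)=(0,\ell(\chi)v,0)$, where

$$\ell(\chi)=\tfrac12\Big(\kappa+\sqrt{\kappa^2+4(1-\chi^2)}\Big)\ge\kappa .$$

At this point $\bar e=\kappa\ell(\chi)\ge\kappa^2$.

**Lemma 5.1** *The point $F_*(\chi)$ is locally exponentially stable, uniformly in $\chi\in[0,1]$. For $\chi=1$, it attracts every solution with $y(0)\in\mathcal C$ and $P(0)\ge0$, uniformly on compact sets of such initial conditions.*

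*Proof* The Jacobian is block triangular. Its diagonal entries for $\bar d$, $y_1$ and $P$ are $-(2+\kappa\ell)$, $-\ell(2\ell-\kappa)$ and $-2\kappa\ell$. The block for the part of $y$ orthogonal to $v$ is symmetric and at most $-\gamma\ell I$, by (7). This proves the first claim.

Let $\chi=1$. Then $\bar\Theta\ge1$, so $\bar d$ decays exponentially. The term $-\bar ey$ does not affect the slope $\beta$, so (11) applies and $y$ stays in $\mathcal C$. Furthermore,

$$\dot y_1=y_1(\kappa_\beta y_1-\bar e),\qquad \frac{d}{d\theta}\frac{P}{y_1^2}=-2\kappa_\beta y_1\frac{P}{y_1^2}.$$

Thus $y_1^2\le\bar e\le Cy_1^2+\bar d^{\,2}$. The lower bound on $\bar e$ keeps $y_1$ bounded. The upper bound shows that $y_1\exp(\int\bar d^{\,2})$ increases whenever $y_1<\kappa/(2C)$, so $y_1$ stays away from zero. Consequently $\beta$ and $P$ tend to zero. Then $\dot y_1=y_1^2(\kappa-y_1)+o(1)$, which gives $y_1\to\kappa$. Uniformity follows from local stability and continuous dependence on initial conditions. ♢

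For the network, define $\chi(t_1)=1$ and $\chi(t+1)=(1-\mu\bar e)\chi(t)$. Since $\bar e\ge\chi^2-1$, we have $0\le\chi\le1$ as long as $F$ is bounded.

**Proposition 5.2** *Under the assumptions of Theorem 4.1, fix $L>0$. With probability tending to one, for $t_1\le t\le t_1+L/\mu$,*

$$|F-F_*(\chi)|\le Ce^{-c\nu(t-t_1)}+o(1),\qquad \max_k|\Xi_k-\chi\,(0,w_k(0))|=o(1), \tag{21}$$

*and $\chi\le(1+o(1))e^{-\kappa^2\mu(t-t_1)}$.*

*Proof* Put $Z_k=\Xi_k-\chi(0,w_k(0))$. By (12), $F(t_1)$ lies in a compact set covered by Lemma 5.1. Take a ball containing a unit neighborhood of all trajectories of (20) with $\chi=1$ from that set, and of all the points $F_*(\chi)$. Stop if $F$ leaves the ball or if some $|Z_k|$ exceeds $1$.

Before stopping, the $u_k$ are bounded, and

$$e_k=\bar e+2\chi\,\bar w\cdot w_k(0)+O(|Z_k|),\qquad d_k=\bar d+O(|Z_k|),\qquad q_k=y+O(|Z_k|)+o(1).$$

Let $f_k=|\bar w\cdot w_k(0)|+|Z_k|$. Then (4) gives

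$$-\nabla R(u_k)=\big(-\bar\Theta\bar d,\ T(y)-\bar e\bar w\big)-\bar e\chi\,(0,w_k(0))+O(f_k)+o(1). \tag{22}$$

The definition of $\chi$ cancels the second term on the right in the drift of $Z_k$. That drift therefore has norm at most $C\mu(f_k+\|f\|+o(1))$. The martingale part is $\prec\sqrt{n\mu}\le n^{-1/4}$. By (10),

$$\|\bar w\cdot w(0)\|\le|\bar w|\,\|M(0)\|_F^{1/2}=o(1).$$

Gronwall's inequality now gives $\|Z\|=o(1)$, and hence $\|f\|=o(1)$.

Average (22) over $k$. The drift of $F$ is $\nu$ times the vector field (20), up to $o(\nu)$. This includes the second order term in $\Delta P$, whose mean is $O(n\nu^2)=O(\lambda\nu)$. The increments of $F$ have size $\nu$. Thus on every block of $O(1/\nu)$ steps, $F$ follows (20) within $o(1)$, and $\chi$ changes by $O(\mu/\nu)=o(1)$.

By Lemma 5.1, one block of fixed rescaled length brings $F$ close to $F_*(\chi)$. Each later block of a suitable fixed length halves the distance, up to an added $o(1)$. This proves the first bound in (21).

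It follows that

$$\max_k|\bar w\cdot w_k(0)|\le\sqrt P+o(1)\le Ce^{-c\nu(t-t_1)/2}+o(1).$$

Multiplied by $\mu$ and summed over the interval, this is $o(1)$. A second application of Gronwall's inequality gives $\max_k|Z_k|=o(1)$. Hence the process is never stopped. Finally, $\bar e\ge\kappa^2-Ce^{-c\nu(t-t_1)}-o(1)$, which gives the bound on $\chi$. ♢

## 5.3 Stability of the Selective State

*Proof of Theorem 4.1* Part (a) is (H3) in epoch $0$.

By (4) and (7), the Hessian of $R$ at $u_*$ is block diagonal. With $\ell=\ell(0)$, it equals $2+\kappa\ell$ on the bias and $\ell(2\ell-\kappa)$ on $v$, and it is at least $\gamma\ell I$ on $v^\perp$. Third derivatives of $R$ are bounded on bounded sets, independently of $n$. Hence $cI\le\nabla^2R\le CI$ on a ball of fixed radius about $u_*$.

Given $\delta_1>0$, Proposition 5.2 with $L$ large puts every neuron within $\delta_1$ of $u_*$ at time $t_2=t_1+\lfloor L/\mu\rfloor$. As long as all neurons remain in the ball,

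$$E_t\Delta|u_j-u_k|^2\le-c\mu|u_j-u_k|^2+Cn\mu^2,$$

$$E_t\Delta|\langle u\rangle-u_*|^2\le-c\nu|\langle u\rangle-u_*|^2+C\nu\max_{j,k}|u_j-u_k|^2+Cn\nu^2 .$$

These increments have sizes $\mu$ and $\nu$. Their discounted martingale sums are $\prec\sqrt\mu$ and $\prec\sqrt\nu$. Since $n\mu\le n\nu\le\lambda$, iteration gives $\max_k|u_k-u_*|\le C\delta_1+o(1)$ for $t_2\le t\le n^{D'}$, where $C$ does not depend on $\delta_1$. For small $\delta_1$, no neuron leaves the ball. This proves (c), and also (b) for $t\ge t_2$.

If $(1+\delta)t_*\le t\le t_2$, then $\nu(t-t_1)\ge\delta\theta_*\sqrt n/2$. By (21) and (10), $\langle w\rangle=\ell(\chi)v+o(1)$ and $w_k\cdot v=\ell(\chi)+o(1)$, and the weights are bounded. Since $\ell(\chi)\ge\kappa$, this completes (b). The last assertion follows from $1/\mu=\Gamma t_*/(\theta_*\sqrt n)$. ♢

# 6 Application to Various Environments

Suppose that $v$ is the unique global maximizer of the skewness. Then $u_*$ is the unique global minimizer of $R$. Indeed, by (4) a minimizer has the form $(b,\ell v)$, and $\ell>0$ because $R(1,v)<-1/3$. The critical point equations then give $b=1$ and $\ell^2-1=\kappa\ell$.

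## 6.1 Independent Sources

**Proposition 6.1** *Let $s$ have independent coordinates with third moments $\kappa_1>\kappa_2\ge\dots\ge\kappa_r\ge0$. The escape condition holds with $\theta_*=\pi/(2\kappa_1)$ and with $v$ the first coordinate direction. The state $u_*$ is the global minimum of the risk.*

*Proof* Equation (6) reads $\dot Y_i=\kappa_i(1+Y_i^2)$, so $Y_i=\tan(\kappa_i\theta)$. The first coordinate blows up first. Since $T(v,\zeta)=0$ for $\zeta\perp v$, (7) holds with $\gamma=\kappa=\kappa_1$. On the unit sphere, $\sum\kappa_iw_i^3$ is uniquely maximized at $v$. ♢

Every source with $\kappa_i>0$ gives a strict local minimum of $R$. With probability tending to one, the network passes over all but the best.

## 6.2 $K$ Patterns in a Noisy Background

Let $s$ take affinely independent values $s^{(1)},\dots,s^{(K)}\in\mathbb R^{K-1}$ with positive probabilities $p_1,\dots,p_K$, where $K\ge2$. With the constant input appended, these are linearly independent patterns. Intrator and Cooper (1992) showed that such patterns give $K$ stable states, one selective to each.

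**Proposition 6.2** *If $p_1<p_2\le\dots\le p_K$, the escape condition holds with $v=s^{(1)}/|s^{(1)}|$. The state $u_*$ is the global minimum of the risk, and its responses to the patterns are $(1/p_1,0,\dots,0)$.*

*Proof* Because $s$ is sphered, the matrix with rows $\sqrt{p_i}\,(1,s^{(i)})$ is orthogonal. Hence $s^{(i)}\cdot s^{(j)}=\delta_{ij}/p_i-1$. With $c_i=Y\cdot s^{(i)}$, equation (6) becomes

$$\dot c_i=p_i^{-1}-K+c_i^2-|Y|^2 .$$

Therefore

$$\dot c_i-\dot c_j=p_i^{-1}-p_j^{-1}+(c_i+c_j)(c_i-c_j),$$

and $c_1>c_2\ge\dots\ge c_K$ for $\theta>0$.

From $0=\sum p_ic_i\le p_1c_1+(1-p_1)c_2$ we get $c_1+c_2\ge(1-2p_1)(c_1-c_2)$. The gap $A=c_1-c_2$ thus satisfies

$$\dot A\ge p_1^{-1}-p_2^{-1}+(1-2p_1)A^2 .$$

Since $p_1<1/2$, the solution blows up at a finite time $\theta_*$.

The gap is increasing, so on $[\theta_*/2,\theta_*)$ the ratio $S=(c_2-c_K)/A$ satisfies $\dot S\le C-(c_1-c_K)S$. Now $c_1-c_K\ge|Y|$. Also $\int^{\theta_*}|Y|\,d\theta=\infty$, because $|Y|\to\infty$ and $|\dot Y|\le C(1+|Y|^2)$. Hence $S\to0$, which means that $Y/|Y|\to v$.

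The projection $v\cdot s$ equals $\sqrt{(1-p_1)/p_1}$ on the first pattern and $-\sqrt{p_1/(1-p_1)}$ on the others. This gives $T(v)=\kappa v$ with

$$\kappa=\frac{1-2p_1}{\sqrt{p_1(1-p_1)}}.$$

If $\zeta\perp v$, then $\zeta\cdot s^{(1)}=0$, so $\zeta\cdot T(v,\zeta)\le0$. This proves (7). Moreover $\ell(0)=\sqrt{(1-p_1)/p_1}$, which gives the stated responses.

Any maximizer of the skewness is a hidden unit vector whose projections satisfy $c_i^2-1=\kappa'c_i$ for some $\kappa'$. They therefore take two values. If the larger value has probability $p$, the skewness is $(1-2p)/\sqrt{p(1-p)}$. This decreases in $p$, so $v$ is the unique maximizer. ♢

The patterns may be blurred into Gaussian clusters by replacing $s$ with $as+\sqrt{1-a^2}\,g'$, where $0<a\le1$ and $g'$ is an independent standard Gaussian. This multiplies $T$ and $\tau$ by $a^3$. The escape condition, the direction $v$ and its global optimality are unchanged.

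# 7 Discussion

We have shown that the network of Intrator and Cooper can find a hidden skewed projection at a sample size where every isolated Hebbian neuron fails. With $n$ neurons it attains the exponent $3/2$ of the algorithms designed for this task. In the environments of Section 6 it also selects the global minimum of the risk.

The mechanism is cooperative. Inhibition amplifies the part of the plasticity signal that the neurons share, and all of them learn the same feature. The theorem therefore does not address the extraction of several different features. It also needs inhibition strong enough to reverse the sign of the common activity. This is allowed in the feed-forward model, but lies outside the range in which that model approximates a weakly coupled recurrent network.

Several questions remain open. We have not treated running-average thresholds, unsphered inputs, sigmoidal neurons or general initial states. Environments with $\tau=0$, such as equally likely patterns, fail the escape condition. The time $t_*$ is sharp for the rates (8), but we have not proved that no other learning rate can do better.

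# Appendix

## A A Martingale Estimate

**Lemma A.1** *Consider polynomially many successive increments $Z_t$ of sizes $\sigma_t\le1$, where $\sigma_t$ is determined by the past. Let $c_t\in[0,1]$ be deterministic. For all fixed $\iota,A>0$ and large $n$, with probability at least $1-n^{-A}$,*

$$\Big|\sum c_t(Z_t-E_tZ_t)\Big|\le n^\iota\Big(n^{-A}+\sum c_t^2\sigma_t^2\Big)^{1/2}.$$

*Proof* For martingale differences $X_t$ and $p\ge2$, the inequality of Burkholder (1973) states that

$$E\Big|\sum X_t\Big|^p\le C_p\,E\Big[\Big(\sum E_tX_t^2\Big)^{p/2}+\sum|X_t|^p\Big].$$

Fix $S>0$, and discard all terms from the first one at which the running sum of $c_t^2\sigma_t^2$ exceeds $S$. This decision depends only on the past. The remaining martingale has $p$th moment at most $C_pS^{p/2}$. Apply Markov's inequality with $p$ large, and take a union bound over the $O(\log n)$ relevant values $S=2^in^{-A}$. ♢

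## B The Learning Time of an Isolated Neuron

*Proof of Proposition 4.1* Normalize $|w|=1$, and put

$$q=\Pi w,\qquad Q=n|q|^2,\qquad z=w\cdot x,\qquad x^\perp=x-zw,\qquad s^\perp=\Pi x^\perp=s-zq .$$

We work until $Q$ exceeds $Q_*=C_0\log n$. For large $n$, the other constants below do not depend on $C_0$.

Up to sign, the next direction is that of $w+ax^\perp$, where $a\in\mathbb R\cup\{\infty\}$ is determined by the past and $z$. The case $a=\infty$ is understood as a limit. With $X=|x^\perp|^2$,

$$\Delta Q=\frac{2na\,q\cdot s^\perp+na^2|s^\perp|^2-a^2XQ}{1+a^2X}.$$

Write $z=q\cdot s+\sqrt{1-|q|^2}\,g_1$, with $g_1$ standard Gaussian. Then $X=X_0+|s|^2+g_1^2-z^2$, where $X_0$ is chi-squared with $n-r-1$ degrees of freedom and is independent of $(s,g_1)$.

Call a step *good* if $X_0\ge n/2$ and $|s|^2+g_1^2\le\log^2n$. A step fails to be good with probability at most $e^{-c\log^2n}$. On a good step, $|z|\le\log n$ and $0\le X-X_0\le\log^2n$.

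Set $\psi=na^2/(1+na^2)$ and $\xi=2naq/(1+a^2X_0)$. When $X_0\ge n/2$, we have $|\xi|\le4\sqrt{\psi Q}$. On a good step, replacing $X$ by $X_0$ in the first term of $\Delta Q$ changes it by at most $2|\xi||s^\perp|\psi\log^2n/n\le\psi$. Hence

$$\Delta Q\le\xi\cdot s^\perp+2\psi|s^\perp|^2+\psi-\tfrac12\psi Q. \tag{23}$$

Given $z$, the law of $s$ is reweighted by

$$\exp\frac{2z\,q\cdot s-(q\cdot s)^2}{2(1-|q|^2)}.$$

For $|z|\le\log n$ we have $|q|(1+|z|)=o(1)$, and this weight equals $1+z\,q\cdot s+O(|q|^2(1+z^2)e^{C|s|})$. Since $s$ is sphered and sub-Gaussian,

$$|E[s^\perp\mid z]|\le C|q|^2(1+z^2),\qquad E\big[e^{c|s^\perp|^2}\mid z\big]\le C .$$

Both $\xi$ and $\psi$ are fixed given the past, $z$ and $X_0$. For a small constant $c_0>0$, (23), the Cauchy–Schwarz inequality and the sub-Gaussian bound give

$$E_t\big[e^{c_0\Delta Q}\mathbf 1_{\rm good}\mid z,X_0\big]\le\exp\Big(c_0\big[C\sqrt{\psi Q}\,|q|^2(1+z^2)+Cc_0\psi Q+C\psi-\tfrac12\psi Q\big]\Big).$$

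Take $Cc_0\le1/8$, and bound the first term in the brackets by $\psi Q/8+C|q|^4(1+z^2)^2$. The right side is then at most

$$\exp\Big(C|q|^4(1+z^2)^2+c_0\psi\,(C_1-Q/4)\Big).$$

Average over $|z|\le\log n$. If $Q\ge4C_1$, the result is at most $1+CQ_*^2/n^2$. If $Q<4C_1$, the next value of $e^{c_0Q}\mathbf 1_{\rm good}$ has bounded conditional mean.

Let $H_t=e^{c_0Q(t)}$, frozen once $Q>Q_*$, and set to zero if a step before then is not good. A uniform initial direction gives $EH_0\le C$. Therefore

$$EH_t\le C(1+t)\exp(CtQ_*^2/n^2).$$

For $t\le cn^2/\log n$, with $c$ small in terms of $C_0$, this is at most $Cn^3$. By Markov's inequality, $Q$ exceeds $Q_*$ by that time with probability at most $Cn^{3-c_0C_0}+n^2e^{-c\log^2n}$. Choosing $C_0$ large completes the proof. ♢
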